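\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{A Counting Proof that Payments Stabilize Cooperative Data Exchange}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns cooperative data exchange among selfish users, who broadcast coded packets until everyone knows a common file, and who may pay one another. Heidarzadeh, Tyagi, Shakkottai, and Sprintson gave two greedy algorithms whose outputs keep the grand coalition stable with minimum sum-rate and minimum sum-payment. Among all such solutions, the second algorithm also maximizes the sum of the utilities and the smallest utility. We give a short, self-contained proof of both results. Its main step is to stop the algorithm when the relevant users know equally much, group those with identical knowledge, and add up one cut-set bound per group. The minimality of the greedy sum-rate, which the original proof imports, follows from the same count. We assume that each packet is new to every set of users whose pooled knowledge does not contain that of the sender. This is implied by the coding rule printed in the original algorithms, and it can always be met over a sufficiently large field.
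\end{abstract}

\section{Introduction}
The cooperative data exchange (CDE) problem was introduced in~\cite{RSS} and has since been solved in several ways, see, e.g.,~\cite{SSBR,SSBR2,CW,MPRGR,LG}. Each of $n$ users holds some of $k$ packets. The users broadcast combinations of their packets over a channel without losses, and the aim is for all of them to learn every packet after as few broadcasts as possible.

Heidarzadeh, Tyagi, Shakkottai, and Sprintson~\cite{HTSS} studied a version with selfish users and payments. A packet learned is worth one unit, a broadcast costs one unit, and any set of users that jointly holds all the packets may leave and run its own exchange. They gave two algorithms. In both, a user with the most knowledge transmits in each round and is paid one unit. The first algorithm charges the users who learn from the packet, and the second charges the users with the largest remaining surplus. The two theorems of~\cite{HTSS} say that neither output gives any coalition a reason to leave, that both have minimum sum-rate and sum-payment, and that the second has maximum sum-utility and min-utility among solutions with these properties.

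In this work, we derive both theorems from one counting lemma (Lemma~\ref{lem:key}). It says that if some coalition could finish on its own within $b$ transmissions, then every user who lacks at most $b$ packets, in that coalition or not, finishes within $b$ greedy rounds. The proof uses only the dimensions of subspaces and the necessity of the cut-set bounds.

We prove the theorems for arbitrary tie-breaking, under a condition~\eqref{eq:G} on the encoding vectors that is weaker than the one printed in~\cite{HTSS}. Thus every output of the printed algorithms is covered. The Appendix, on which the theorems do not depend, shows that it would not be enough for each packet to be new to the users one at a time. It also treats small fields and random coding.

\subsection{Related Work}
The only earlier proof of the two theorems that we know of is the one in~\cite{HTSS}. It uses an exchange induction, which replaces the packets of a coalition's linear code one at a time by greedy packets. For the second algorithm, it also compares the output with two auxiliary runs on subsets of the users. In addition, it relies on three outside results: the sufficiency of linear codes~\cite{CW}, the minimality of the greedy sum-rate, due to Sprintson, Sadeghi, Booker, and El~Rouayheb~\cite{SSBR}, and an upper bound on the sum-rate from~\cite{RSS}. None of these five ingredients is needed here. Nor do we need the submodular optimization that underlies the minimum sum-rate algorithms of~\cite{CW,MPRGR}. We do keep the elementary accounting of~\cite{HTSS}: summing the utilities over a coalition, bounding its payments by its finishing time, and describing the second payment rule by a common level.

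Several ideas behind Lemma~\ref{lem:key} have precedents. Adding cut-set bounds over a partition of the users goes back to Csisz\'ar and Narayan~\cite{CN}. Merging users who have reached the same knowledge is a feature of the algorithms in~\cite{SSBR2,DKS,TW}. Li and Gastpar~\cite{LG} constructed codes from which every user holding sufficiently many packets can decode, a property analogous to the conclusion of the lemma. What we add is the choice of a stopping time at which the greedy run itself displays the required partition, simultaneously for all coalitions within a given budget.

\section{Problem Setup}
We use the model of~\cite{HTSS}. Let $N\triangleq\{1,\dots,n\}$ be the set of users and $X\triangleq\{x_1,\dots,x_k\}$ the set of packets. User $i$ holds $X_i\subseteq X$ and lacks $\overline{X}_i\triangleq X\setminus X_i$. A user who knows all of $X$ is \emph{omniscient}. For a user $i$ and a non-empty set $C\subseteq N$, write
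\[
w_i\triangleq|\overline{X}_i|,\qquad w(C)\triangleq\Bigl|\bigcap_{i\in C}\overline{X}_i\Bigr|.
\]
A non-empty set $S\subseteq N$ is a \emph{coalition} if $w(S)=0$. The set $N$ is assumed to be one, and is called the \emph{grand coalition}. All other coalitions are \emph{minor}.

For a vector $r$ of non-negative integers indexed by $N$, let $r_C\triangleq\sum_{i\in C}r_i$. For a coalition $S$, let $\mathcal{R}_S$ consist of those $r$ that vanish outside $S$ and for which some scheme, with $r_i$ packets sent by user $i$, makes all of $S$ omniscient.

Every $\tilde r\in\mathcal{R}_S$ satisfies the \emph{cut-set bound}
\begin{equation}\label{eq:cut}
w(C)\le \tilde r_S-\tilde r_C\qquad\text{whenever } C\cap S\neq\emptyset .
\end{equation}
Indeed, once the packets held in $C$ are fixed, the $\tilde r_S-\tilde r_C$ transmissions from outside $C$ must determine the other $w(C)$ packets. In particular, $w_i\le\tilde r_S$ for all $i\in S$.

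A \emph{pair for $S$} is a vector $r\in\mathcal{R}_S$ together with non-negative payments $p$ among the members of $S$. Only the total $p_i^+$ received by user $i$ and the total $p_i^-$ paid by user $i$ matter below, so the money may pass directly or through a broker. The \emph{sum-rate} is $r_S$, and the \emph{sum-payment} is $p_S\triangleq\sum_{i\in S}p_i^+=\sum_{i\in S}p_i^-$.

\begin{definition}[Utility and rationality]
Under a pair $(r,p)$ for $S$, user $i\in S$ has utility
\[
u_i(r,p)\triangleq(p_i^+-r_i)+(w_i-p_i^-).
\]
The pair is \emph{rational} if both terms in parentheses are non-negative for all $i\in S$.
\end{definition}

\begin{definition}[Feasibility]
A rational pair $(r,p)$ for $N$ is \emph{feasible}, or \emph{stabilizes} $N$, if no minor coalition $S$ has a rational pair $(\tilde r,\tilde p)$ with $u_i(\tilde r,\tilde p)\ge u_i(r,p)$ for all $i\in S$, at least one inequality being strict.
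\end{definition}

\begin{definition}[Optimality]
A feasible pair is \emph{optimal} if it minimizes both $r_N$ and $p_N$ over all feasible pairs.
\end{definition}

\section{The Algorithms}
The two algorithms of~\cite{HTSS} make the same transmissions. Identify a linear combination of the packets with its encoding vector in $\mathbb{F}_q^k$, and let $U_i$ be the set of unit vectors of the packets in $X_i$. In round $l$, a user $t_l$ broadcasts a vector $v_l\in\spn(U_{t_l})$. The \emph{knowledge} of a non-empty set $C\subseteq N$ after $l$ rounds is
\[
W_C(l)\triangleq\spn\Bigl(\bigcup_{i\in C}U_i\cup\{v_1,\dots,v_l\}\Bigr),
\]
and $W_i(l)\triangleq W_{\{i\}}(l)$. The sender $t_l$ is any user $i$ that maximizes $\dim W_i(l-1)$. The users who can learn from it form the set
\[
R_l\triangleq\{i\in N: U_{t_l}\not\subseteq W_i(l-1)\}.
\]
The run stops as soon as everyone is omniscient, and $r_i$ is the number of rounds in which user $i$ was the sender.

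The rule printed in~\cite{HTSS} is to choose $v_l\notin W_{R_l}(l-1)$. We only require that, for every non-empty $C\subseteq N$,
\begin{equation}\label{eq:G}
v_l\in W_C(l-1)\ \Longrightarrow\ U_{t_l}\subseteq W_C(l-1).\tag{G}
\end{equation}
The printed rule implies~\eqref{eq:G}: if $U_{t_l}\not\subseteq W_C(l-1)$, then $C\subseteq R_l$, and so $W_C(l-1)\subseteq W_{R_l}(l-1)$. Moreover, \eqref{eq:G} can always be met if $q\ge2^{n-1}$. It excludes fewer than $2^{n-1}$ proper subspaces of $\spn(U_{t_l})$, and each contains at most a fraction $1/q$ of the vectors.

\subsection{Algorithm~1}
In round $l$, each user in $R_l$ pays $1/|R_l|$ to the sender.

\begin{theorem}\label{thm:one}
For every run of Algorithm~1 that satisfies~\eqref{eq:G}, the output is optimal.
\end{theorem}

\subsection{Algorithm~2}
Call the current value of $w_i-p_i^-$ the \emph{balance} of user $i$, and let $P_l$ be the set of users with the largest balance at the start of round $l$. In that round, a broker collects $1/|P_l|$ from each user in $P_l$ and gives one unit to the sender.

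\begin{theorem}\label{thm:two}
For every run of Algorithm~2 that satisfies~\eqref{eq:G}, the output is optimal, and it maximizes both $\sum_{i\in N}u_i$ and $\min_{i\in N}u_i$ over all optimal pairs.
\end{theorem}

\section{Proofs of Theorems}\label{sec:proofs}
We begin with facts common to both algorithms. No $R_l$ is empty. Otherwise every user's knowledge would contain the sender's, and hence equal it by the choice of the sender. This common space would contain every $U_i$, so the run would already have stopped.

By~\eqref{eq:G}, round $l$ raises $\dim W_i$ by one if $i\in R_l$, and it leaves $W_i$ unchanged otherwise. Thus user $i$ lies in exactly $w_i$ of the sets $R_l$, and the number $L$ of rounds is at most $\sum_{i\in N}w_i$. Each round moves one unit to its sender, so
\begin{equation}\label{eq:acct}
p_i^+=r_i,\qquad r_N=p_N=L,\qquad u_i(r,p)=w_i-p_i^- .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:one}}
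Here $(r,p)$ denotes the output of Algorithm~1.

\begin{lemma}\label{lem:rat1}
The pair $(r,p)$ is rational.
\end{lemma}

\begin{proof}
We have $p_i^+=r_i$. User $i$ pays in $w_i$ rounds, at most one unit each time, so $p_i^-\le w_i$.
\end{proof}

The next lemma concerns only the transmissions, and so it holds for both algorithms.

\begin{lemma}\label{lem:key}
Let $S$ be a coalition and $\tilde r\in\mathcal{R}_S$. Every user $j\in N$ is omniscient after at most $b\triangleq\max\{w_j,\tilde r_S\}$ rounds.
\end{lemma}

\begin{proof}
Let
\[
f_i(l)\triangleq l+k-\dim W_i(l),
\]
the time at which user $i$ would finish if it learned something in every round after round $l$. Then $f_i(0)=w_i$, and the sender is always a user with the least $f_i$. A round leaves $f_i$ unchanged unless $W_i$ contains the sender's knowledge, in which case $f_i$ rises by one. Hence \emph{only a least value can rise}.

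\emph{The stopping time.} Let $A\triangleq\{i\in N:w_i\le b\}$, which contains $S$ and $j$. Suppose that $j$ is not omniscient after $b$ rounds, so that $f_j(b)>b$. Let $l+1\le b$ be the first round after which $f_i>b$ for some $i\in A$. This $f_i$ rose from $b$, so $b$ is the least value at time $l$. Therefore $f_i(l)=b$ for \emph{all} $i\in A$, that is,
\begin{equation}\label{eq:level}
\dim W_i(l)=k-b+l\qquad\text{for all } i\in A.
\end{equation}
Also, the sender of each round $h\le l$ lies in $A$, because $w_{t_h}\le f_{t_h}(h-1)\le f_j(h-1)\le b$.

\emph{The count.} Partition $A$ into classes of users with the same space $W_i(l)$. For a class $C$, this space is $W_C(l)$. Let $m_C$ be the number of rounds $h\le l$ with $t_h\in C$. If a round $h\le l$ does not enlarge $W_C$, then~\eqref{eq:G} gives $W_{t_h}(l)\subseteq W_C(l)$. These two spaces have the same dimension by~\eqref{eq:level}, so $t_h\in C$. Thus at least $l-m_C$ of the first $l$ rounds enlarge $W_C$, and
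\[
k-b+l=\dim W_C(l)\ge k-w(C)+l-m_C .
\]
If $C$ meets $S$, this and~\eqref{eq:cut} give
\[
m_C\ge b-w(C)\ge(b-\tilde r_S)+\tilde r_C .
\]
Add these inequalities over the classes that meet $S$. There is at least one such class, they cover $S$, and $b-\tilde r_S\ge0$. We obtain $l\ge(b-\tilde r_S)+\tilde r_S=b$, which contradicts $l+1\le b$.
\end{proof}

\begin{lemma}\label{lem:core1}
For every coalition $S$, including $N$,
\begin{equation}\label{eq:core}
\sum_{i\in S}p_i^-\le\tilde r_S\qquad\text{for all }\tilde r\in\mathcal{R}_S .
\end{equation}
\end{lemma}

\begin{proof}
Each $i\in S$ has $w_i\le\tilde r_S$. By Lemma~\ref{lem:key}, it is omniscient after at most $\tilde r_S$ rounds, and it pays nothing from then on. Only one unit is collected in each round.
\end{proof}

\begin{lemma}\label{lem:opt1}
The pair $(r,p)$ is feasible and optimal, and no pair for $N$ has a larger sum of utilities.
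\end{lemma}

\begin{proof}
Let $(\tilde r,\tilde p)$ be a pair for a coalition $S$. Its payments cancel when summed over $S$, so~\eqref{eq:acct} and~\eqref{eq:core} give
\[
\sum_{i\in S}u_i(\tilde r,\tilde p)=\sum_{i\in S}w_i-\tilde r_S\le\sum_{i\in S}u_i(r,p).
\]
For minor $S$, this shows that the rational pair $(r,p)$ is feasible. For $S=N$, it is the claim about the sum of utilities. Finally, if $(\tilde r,\tilde p)$ is a rational pair for $N$, then $\tilde p_N\ge\tilde r_N$ by rationality, and $\tilde r_N\ge p_N=r_N$ by~\eqref{eq:core} and~\eqref{eq:acct}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:two}}
Now $(r,p)$ denotes the output of Algorithm~2, and $\lambda$ denotes the largest final balance.

\begin{lemma}\label{lem:rat2}
We have $u_i(r,p)=\min\{w_i,\lambda\}$ for all $i\in N$, and $(r,p)$ is rational.
\end{lemma}

\begin{proof}
Suppose that all balances are integers, as they are initially, and let $P$ be the set of users with the largest balance $a$. All other balances are at most $a-1$. Hence exactly the users in $P$ pay during the next $|P|$ rounds, or until the run stops. After these $|P|$ rounds their balance is $a-1$, which is still the largest, and all balances are integers again. Thus a user who has once paid keeps the largest balance, and ends with $\lambda<w_i$. A user who never pays ends with $w_i\le\lambda$. This proves the formula.

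The final balances add up to $\sum_{i\in N}w_i-L\ge0$. So $\lambda\ge0$, and by the formula no final balance is negative. Since $p_i^+=r_i$, the pair is rational.
\end{proof}

\begin{lemma}\label{lem:opt2}
The pair $(r,p)$ is feasible and optimal, and no pair for $N$ has a larger sum of utilities.
\end{lemma}

\begin{proof}
The proof of Lemma~\ref{lem:opt1} used only rationality, \eqref{eq:acct}, and~\eqref{eq:core}, so it suffices to check~\eqref{eq:core}. This is clear if $L\le\tilde r_S$ or if nobody in $S$ pays. Otherwise, some $i\in S$ pays, and so $\lambda<w_i\le\tilde r_S$. Let $j$ be a user who becomes omniscient in round $L$. Since $L>\tilde r_S$, Lemma~\ref{lem:key} gives $w_j\ge L>\tilde r_S$, and hence $j\notin S$. Therefore
\[
\sum_{i\in S}p_i^-\le L-p_j^-\le w_j-p_j^-\le\lambda<\tilde r_S .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:fair}
Every optimal pair $(\tilde r,\tilde p)$ satisfies $\min_{i\in N}u_i(\tilde r,\tilde p)\le\min_{i\in N}u_i(r,p)$.
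\end{lemma}

\begin{proof}
Both pairs are optimal, so $\tilde p_N=L=\tilde r_N$. Rationality then forces $\tilde p_i^+=\tilde r_i$, and hence $u_i(\tilde r,\tilde p)\le w_i$, for all $i$. By Lemma~\ref{lem:opt2}, the utilities under $(\tilde r,\tilde p)$ add up to at most $\sum_{i\in N}u_i(r,p)\le n\lambda$. The least of them is therefore at most $\min\{w_1,\dots,w_n,\lambda\}$, which equals $\min_{i\in N}u_i(r,p)$ by Lemma~\ref{lem:rat2}.
\end{proof}

\section*{Appendix: The Choice of Encoding Vectors}
We first explain why we work with~\eqref{eq:G}. Take three users and five packets, with
\[
\overline{X}_1=\{x_1,x_2\},\quad \overline{X}_2=\{x_1,x_3\},\quad \overline{X}_3=\{x_4,x_5\}.
\]
Any user may send first. If user~1 does, then $R_1=\{2,3\}$ and $W_{R_1}(0)=\mathbb{F}_q^5$. So the printed rule, read literally, cannot always be carried out.

One might instead ask only that $v_l\notin W_i(l-1)$ for each $i\in R_l$ separately. Under that rule the theorems are false. It allows user~3 to begin with $x_2+x_3$. Users~1 and~2 then need a further packet from user~3, who still needs two packets from them, so the run takes at least four rounds. However, three transmissions suffice: users~1, 2, and~3 send $x_3+x_4$, $x_2+x_5$, and $x_1$, respectively. By Lemma~\ref{lem:key} and Theorem~\ref{thm:one}, there is a feasible pair with sum-rate at most three.

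Next, the field need not be as large as $2^{n-1}$. The standard determinant argument of network coding~\cite{Ho} carries the theorems over to small fields and to the random coding of~\cite{SSBR}.

\begin{proposition}
Fix a rule for breaking ties that depends only on the sets of tied senders in the rounds so far, and run either algorithm without imposing~\eqref{eq:G}. If $q\ge n$, then the conclusions of Theorems~\ref{thm:one} and~\ref{thm:two} hold for some choice of the vectors $v_l$. If each $v_l$ is drawn uniformly from $\spn(U_{t_l})$ with fresh randomness, then they hold with probability at least $1-nk/q$.
\end{proposition}

\begin{proof}
Section~\ref{sec:proofs} uses competing schemes only through~\eqref{eq:cut}, and does not need the field of the run to be finite. Run the algorithm over a field of rational functions over $\mathbb{F}_q$, with a new indeterminate as the coefficient of each vector of $U_{t_l}$ in $v_l$. This run satisfies~\eqref{eq:G}. Indeed, if $U_{t_l}\not\subseteq W_C(l-1)$, then some linear form, with coefficients involving only earlier indeterminates, vanishes on $W_C(l-1)$ but not on all of $U_{t_l}$, and hence not on $v_l$.

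For each $i$, the vectors in $U_i$ and the vectors $v_l$ with $i\in R_l$ form a basis. Let $D$ be the product of the determinants of these $n$ bases. It is a non-zero polynomial of total degree at most $nk$. Since $t_l\notin R_l$, its degree in each indeterminate is at most $n-1$. A non-zero polynomial of degree less than $q$ in each variable is non-zero at some point over $\mathbb{F}_q$, and one of total degree $d$ vanishes at a uniformly random point with probability at most $d/q$~\cite{Sch}. It remains to show that substituting a point with $D\ne0$ gives a run with the same output.

Substitution cannot increase a rank, and the $n$ bases remain bases. So every $\dim W_i(l)$ is preserved, and so are the senders and the number of rounds. If $i\in R_l$ before substitution, then round $l$ still enlarges $W_i$, and so $i\in R_l$ afterwards. If $i\notin R_l$, then the equality $\dim W_{\{i,t_l\}}(l-1)=\dim W_i(l-1)$ persists, because its left side cannot increase. So $i\notin R_l$ afterwards. The rates and the payments are therefore unchanged.
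\end{proof}

\begin{thebibliography}{99}
\bibitem{RSS} S.~El~Rouayheb, A.~Sprintson, and P.~Sadeghi, ``On coding for cooperative data exchange,'' in \emph{Proc. IEEE Inf. Theory Workshop}, 2010.

\bibitem{SSBR} A.~Sprintson, P.~Sadeghi, G.~Booker, and S.~El~Rouayheb, ``A randomized algorithm and performance bounds for coded cooperative data exchange,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2010, pp.~1888--1892.

\bibitem{SSBR2} A.~Sprintson, P.~Sadeghi, G.~Booker, and S.~El~Rouayheb, ``Deterministic algorithm for coded cooperative data exchange,'' in \emph{Proc. QShine}, 2010.

\bibitem{CW} T.~A. Courtade and R.~D. Wesel, ``Coded cooperative data exchange in multihop networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~2, pp.~1136--1158, 2014.

\bibitem{MPRGR} N.~Milosavljevic, S.~Pawar, S.~El~Rouayheb, M.~Gastpar, and K.~Ramchandran, ``Efficient algorithms for the data exchange problem,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, 2016, arXiv:1502.06149.

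\bibitem{LG} S.~Li and M.~Gastpar, ``Cooperative data exchange based on MDS codes,'' arXiv:1712.02306, 2017.

\bibitem{HTSS} A.~Heidarzadeh, I.~Tyagi, S.~Shakkottai, and A.~Sprintson, ``A monetary mechanism for stabilizing cooperative data exchange with selfish users,'' arXiv:1801.03865, 2018.

\bibitem{CN} I.~Csisz\'ar and P.~Narayan, ``Secrecy capacities for multiple terminals,'' \emph{IEEE Trans. Inf. Theory}, vol.~50, no.~12, pp.~3047--3061, 2004.

\bibitem{DKS} N.~Ding, R.~A. Kennedy, and P.~Sadeghi, ``Iterative merging algorithm for cooperative data exchange,'' arXiv:1503.03165, 2015.

\bibitem{TW} H.~Tyagi and S.~Watanabe, ``Universal multiparty data exchange and secret key agreement,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, 2017.

\bibitem{Ho} T.~Ho, M.~M\'edard, R.~Koetter, D.~R. Karger, M.~Effros, J.~Shi, and B.~Leong, ``A random linear network coding approach to multicast,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~10, pp.~4413--4430, 2006.

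\bibitem{Sch} J.~T. Schwartz, ``Fast probabilistic algorithms for verification of polynomial identities,'' \emph{J. ACM}, vol.~27, no.~4, pp.~701--717, 1980.
\end{thebibliography}

\end{document}
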